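\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Hi}{\mathrm{Hi}}
\newcommand{\Un}{\mathrm{Un}}

\begin{document}

\title{Sharp Conditions for the Consistency of Ranking Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian ranking orders $p$ noisily measured units by minimising a posterior expected loss. Kenney (2019) studied its consistency when both the prior and the loss may be misspecified. His sufficient condition is $s(p)p^2(\E\sigma)^{1/3}\to0$, where $\sigma$ is the standard error of a unit and $s(p)$ scales the loss by which the ranking is judged. We find the exact condition for every method based on an additive loss in his class. It is $s(p)p^2\E(\sigma\wedge1)\to0$ if the judging loss jumps at ties, and $s(p)p^2\E(\sigma^2\wedge1)\to0$ if it does not. For location-scale errors with a density, no method at all is consistent when this condition fails, and each misspecified method has risk within a constant factor of the best possible. For methods whose loss is only equivalent to an additive one, we raise the exponent from $1/3$ to $1/2$ and show that it cannot be raised further. The main tool is a deterministic bound: a ranking that minimises an additive posterior loss misranks at most twelve times as many pairs as there are pairs of overlapping uncertainty intervals.
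\end{abstract}

\subsection*{keywords}
Ranking; Empirical Bayes; Misspecification; Optimal rates

\section{Introduction}

Genes, schools and hospitals are often put in order on the basis of measurements of very unequal precision. As the list grows, the true values crowd together, and the measurements must improve if the order is to be trusted. This paper determines how quickly they must improve.

There are $p$ units, with unknown values $\theta_1,\ldots,\theta_p$. For unit $i$ we see an unbiased estimate $x_i$ with known standard deviation $\sigma_i$. A ranking is a permutation $\rho$ that puts unit $i$ in position $\rho(i)$, and it is correct if larger values come first.

The statistical study of this problem goes back to Bechhofer (1954). The usual modern approach is to choose a prior and a loss, and to minimise posterior expected loss. Different losses lead to posterior means, posterior expected ranks (Laird and Louis, 1989), $r$-values (Henderson and Newton, 2016), or rules based on pairwise discordance (Kline, Rose and Walters, 2023). Gu and Koenker (2023) treat ranking as a compound decision problem. Coey and Hung (2022) and Chen (2022) bound the regret of selection by estimated posterior means. Their benchmark is the rule that knows the prior, whereas ours is the true order. Hall and Miller (2010) give necessary and sufficient conditions for recovering the leading ranks when the estimates are simply sorted and all standard errors are of the same order. For uniformly distributed values, their threshold for recovering the whole list is $\sigma=o(p^{-2})$.

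The closest work to ours is Kenney (2019), whose framework we use. It allows one loss to produce the ranking and another, with scale $s(p)$, to judge it. Each is \emph{regular}, meaning that it lies within constant factors of an \emph{additive} loss, which is a sum of suitable penalties over misranked pairs. His Theorem~3.5 gives the first row of the following table, and we prove the other three. The last column is the case $s(p)=1$ with equal standard errors.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllll}
\hline
Method's loss & Judging loss & Condition & Status & Total loss\\
\hline
regular & regular & $s(p)p^2(\E\sigma)^{1/3}\to0$ & Kenney (2019) & $\sigma=o(p^{-6})$\\
regular & regular & $s(p)p^2(\E\sigma)^{1/2}\to0$ & best exponent & $\sigma=o(p^{-4})$\\
additive & regular, jump & $s(p)p^2\E(\sigma\wedge1)\to0$ & necessary, sufficient & $\sigma=o(p^{-2})$\\
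additive & regular, no jump & $s(p)p^2\E(\sigma^2\wedge1)\to0$ & necessary, sufficient & $\sigma=o(p^{-1})$\\
\hline
\end{tabular}
\end{center}

Necessity holds for all ranking methods, under a mild condition on the errors. The second row needs a proviso about units with large standard errors, which holds in the setting of Kenney's proof. The last two rows need no such proviso. We also weaken the requirement on the prior. For normal errors, any prior at finite Kullback--Leibler divergence from the truth will do.

Kenney's proof compares the posterior loss of the Bayesian ranking with that of one reference ranking. Such a comparison applies equally to regular and additive losses, so by the optimality of the second row it cannot give the third. We instead use optimality against many partial rearrangements of the list. The key lemma is a quantitative form of the extended Condorcet criterion of Truchon (1998), which says that if the units split into two groups, one preferred to the other in every pairwise comparison, then an optimal order respects the split. We allow a third group with arbitrary posteriors, and bound the damage it can do. Improving rearrangements are a standard tool for the linear ordering problem; see Stein and Andres (2024). Overlapping intervals are used to describe uncertainty in rankings by Rising (2021).

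Section~\ref{Framework} gives the assumptions and proves the deterministic bounds. Section~\ref{Main} turns these into risk bounds, and proves matching lower bounds. Section~\ref{Examples} shows that neither additivity nor a bounded true density can be dropped from the sharp result.

\section{Framework for Ranking Estimators}\label{Framework}

We take $p\geqslant2$, and suppress $p$ in the notation for the data. The letters $C$ and $c$ denote positive constants. They may depend on the true density, the losses and the constants in our assumptions, but not on $p$ or on the distribution of the standard errors.

\begin{assumption}\label{Problem}
The triples $(\Theta_i,\sigma_i,X_i)$, $i=1,\ldots,p$, are i.i.d. The value $\Theta_i$ has a fixed bounded density $f$ with finite variance. The standard error $\sigma_i\geqslant0$ is independent of $\Theta_i$, and its distribution may depend on $p$. Given $\Theta_i=\theta$ and $\sigma_i=\sigma$, the estimate $X_i$ has a distribution $P_{\theta,\sigma}$ with mean $\theta$ and variance $\sigma^2$.
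\end{assumption}

The bound on $f$ appears in Lemmas~3.2 and~3.4 of Kenney (2019), on which his theorem rests. Section~\ref{Unbounded} shows that it cannot be dropped.

A working prior $\pi$, which need not equal $f$, gives a posterior $Q_i$ for each unit. Given the data, let $T_i\sim Q_i$ be independent, and write $\E_T$ for expectation over these variables alone. A \emph{Bayesian ranking} for a loss $R_p:\mathbb R^p\to[0,\infty)$ is any measurable choice of a permutation $\hat\rho$ minimising $\E_TR_p(T_{\rho^{-1}(1)},\ldots,T_{\rho^{-1}(p)})$.

\subsection{Conditions on the Prior}

All that we need from the prior is that accurately measured units have posteriors near their true values on average.

\begin{assumption}\label{Posterior}
Each $Q_i$ has a finite mean. There are constants $\sigma_0\in(0,\infty]$ and $C$, and a function $r\geqslant0$, such that whenever $\sigma_i\leqslant\sigma_0$, the variable $r_i=r(\Theta_i,\sigma_i,X_i)$ satisfies
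$$\E_T(T_i-\Theta_i)^2\leqslant r_i^2,\qquad \E(r_i^2\mid\sigma_i)\leqslant C\sigma_i^2.$$
\end{assumption}

We set $r_i=\infty$ when $\sigma_i>\sigma_0$. When $\sigma_i=0$, the posterior is the point mass at $X_i=\Theta_i$.

\begin{lemma}\label{Priors}
Under Assumption~\ref{Problem}, each of the following conditions on a prior density $\pi$ implies Assumption~\ref{Posterior}.
\begin{enumerate}[(a)]
\item There are constants $K,\epsilon,\beta,\gamma>0$ with the following properties. We have $\pi(y)\geqslant\epsilon\pi(y')>0$ whenever $y$ lies between $0$ and $y'$. For all $x$ and $\sigma>0$, a variable $Y$ with density proportional to the likelihood satisfies $\E(Y-x)^2\leqslant K\sigma^2$ and
$$\E\left((Y-x)^2-t^2\right)_+\leqslant\beta\sigma t\,\pi\!\left(\operatorname{sign}(x)\gamma t/\sigma\right)\qquad\text{for }\sigma\leqslant t<|x|.$$
\item The ratio $f/\pi$ is bounded.
\item We have $\int f\log(f/\pi)<\infty$, and there is $c>0$ with $\int e^{c(x-\theta)^2/\sigma^2}P_{\theta,\sigma}(dx)\leqslant2$ for all $\theta$ and $\sigma>0$.
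\end{enumerate}
We can take $\sigma_0=\infty$ in (b) and (c), and also in (a) if $\pi$ is even.
\end{lemma}

Condition (a) collects Kenney's hypotheses: his likelihood condition, quasiunimodality, and tail domination. He states the last for $0<t<x$, and uses its consequences for both signs of $x$. Case (a) is essentially his Lemma~2.6, and we include the proof for completeness.

\begin{proof}
(a) The posterior is the distribution of $Y$ reweighted by $\pi(Y)/\E\pi(Y)$. Since $\pi\leqslant\pi(0)/\epsilon$, it has a finite mean. Put $a=\max(1,2/\gamma,2\sqrt K)$ and $\sigma_0=1/(2a)$. For $\sigma\leqslant\sigma_0$ we have $P(|Y-x|\leqslant1)\geqslant3/4$.

If $|x|\leqslant1$, then $\E\pi(Y)\geqslant\frac34\epsilon\min(\pi(-2),\pi(2))$, so $\E_T(T-x)^2\leqslant C\sigma^2$. If $|x|>1$, then $\E\pi(Y)\geqslant\frac34\epsilon\pi(2x)$. Taking $t=a\sigma|x|$ gives
$$\E_T(T-x)^2\leqslant t^2+C\sigma t\,\frac{\pi(\gamma ax)}{\pi(2x)}\leqslant t^2+C\sigma t.$$
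In both cases,
\begin{equation}\label{Pointwise}
\E_T(T-x)^2\leqslant C\sigma^2(1+x^2).
\end{equation}
So we can use $r_i^2=2(X_i-\Theta_i)^2+2C\sigma_i^2(1+X_i^2)$.

Now let $\pi$ be even and $\sigma>\sigma_0$, and put $t=|x|+2\sqrt K\sigma$. Then $\E\pi(Y)\geqslant\frac34\epsilon\pi(t)$, while $\pi(y)\leqslant\pi(t)/\epsilon$ for $|y|>t$. Hence $\E_T(T-x)^2\leqslant4t^2+C\sigma^2$. The mean of this bound given $\sigma$ is at most $C(1+\sigma^2)$, which is at most a constant times $\sigma^2$.

(b), (c) Fix $\sigma$. Let $P_f$ and $P_\pi$ be the joint distributions of $(\Theta,X,T)$ when $\Theta$ is drawn from $f$ and from $\pi$ respectively. Then $dP_f/dP_\pi=f(\Theta)/\pi(\Theta)$. Under $P_\pi$, the pair $(T,X)$ has the same distribution as $(\Theta,X)$. In case (b), this gives $\E_f(T-X)^2\leqslant\sigma^2\sup(f/\pi)$. In case (c), we apply the Donsker--Varadhan inequality $\E_f\phi\leqslant\mathrm{KL}(P_f\|P_\pi)+\log\E_\pi e^\phi$ to $\phi=c(T-X)^2/\sigma^2$, and get
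$$c\,\E_f(T-X)^2\leqslant\sigma^2\left(\int f\log(f/\pi)+\log2\right).$$
In either case we can use $r_i^2=\E_T(T_i-\Theta_i)^2$.
\end{proof}

Assumption~\ref{Posterior} lets $Q_i$ depend on all the data. It therefore covers priors estimated within any family on which \eqref{Pointwise} holds uniformly. For normal errors, one such family consists of the normal priors with mean in a bounded set and variance bounded away from zero.

\subsection{Conditions on Loss Functions}

The following classes are those of Kenney (2019).

\begin{definition}
Let $l(x,y)$ be zero for $x\geqslant y$, nonincreasing in $x$ and nondecreasing in $y$. We call $l$ \emph{restrained} if there are constants $0<b\leqslant1\leqslant\lambda$ and $D$ such that, on $\{x<y\}$, it is $\lambda$-Lipschitz and
$$b\left((y-x)\wedge1\right)\leqslant l(x,y)\leqslant D+\lambda(y-x).$$
A loss is \emph{additive}, with generator $l$ and scale $s(p)>0$, if it equals $s(p)\sum_{i<j}l(\theta_i,\theta_j)$ with $l$ restrained. It is \emph{regular}, with the same generator and scale, if it lies between two positive constant multiples of this sum, uniformly in $p$.
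\end{definition}

Kenney asks for $l(x,y)>b(y-x)$ when $0<y-x<a$. By monotonicity, this gives our lower bound after a change of $b$. The generator $(y-x)_+$ gives posterior mean ranking. The generator $\one\{x<y\}$ gives the Kendall loss, which counts misranked pairs.

Define the \emph{jump} $d(z)\in[0,D]$ to be the limit of $l(x,y)$ as $(x,y)\to(z,z)$ within $\{x<y\}$. The Lipschitz condition ensures that the limit exists and is continuous in $z$. Together with monotonicity, it gives
\begin{equation}\label{Jump}
d(z)\leqslant l(x,y)\leqslant d(z)+\lambda(y-x)\qquad\text{if }x<y\text{ and }z\in[x,y].
\end{equation}
Put $g(x,y)=l(x,y)-l(y,x)$. This is antisymmetric, nonincreasing in $x$ and nondecreasing in $y$. For all $x,y,z$,
\begin{equation}\label{Shift}
|g(x,y)-g(z,y)|\leqslant2d(z)+2\lambda|x-z|.
\end{equation}
If $y$ is outside the closed interval between $x$ and $z$, this follows from the Lipschitz condition. Otherwise the left side is at most $2l(x\wedge z,x\vee z)$, and \eqref{Jump} applies.

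\subsection{Rankings that Minimise an Additive Loss}\label{Deterministic}

In this subsection the values and the data are fixed. We are given distinct numbers $\theta_i$, independent integrable variables $T_i$, and $r_i\in[0,\infty]$ with $\E_T(T_i-\theta_i)^2\leqslant r_i^2$. For a restrained $l$, put
$$\Lambda(\rho)=\sum_{\rho(i)<\rho(j)}\E_Tl(T_i,T_j),\qquad w_{ij}=\E_Tg(T_i,T_j).$$
The \emph{saving} $\Lambda(\rho)-\Lambda(\rho')$ of a rearrangement is the sum of $w_{ij}$ over the pairs in which $i$ precedes $j$ in $\rho$ and follows $j$ in $\rho'$. Set
$$\delta=\frac b{24},\qquad A=\frac{2\lambda}\delta,\qquad h_i=A\max(r_i,r_i^2),\qquad J_i=[\theta_i-h_i,\theta_i+h_i],$$
with $J_i=\mathbb R$ if $r_i=\infty$. At a level $z\in\mathbb R$, we call unit $i$ \emph{high} if $J_i$ lies above $z$, \emph{low} if $J_i$ lies below $z$, and \emph{undecided} if $z\in J_i$. To a high or low unit we attach the positive numbers
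$$u_i=|\theta_i-z|,\qquad v_i=d(z)+(u_i\wedge1).$$

\begin{lemma}\label{Pairwise}
At level $z$, let $i$ be low, $j$ high, and $k$ undecided with $h_k\leqslant1$. Write $d=d(z)$. For every $y$:
\begin{enumerate}[(i)]
\item $\E_Tg(T_i,y)\geqslant g(z,y)-\delta v_i$ and $\E_Tg(T_j,y)\leqslant g(z,y)+\delta v_j$;
\item $w_{ij}\geqslant2\delta(v_i+v_j)$;
\item $|\E_Tg(T_k,y)-g(z,y)|\leqslant4\lambda(d+h_k)$ and $w_{ik}\geqslant-4\lambda(d+h_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $u_i>Ar_i$ and $u_i>Ar_i^2$, we have
$$P(T_i>z)\leqslant\frac{r_i^2}{u_i^2}\leqslant\frac1{A^2},\qquad\E_T(T_i-z)_+\leqslant\frac{r_i^2}{u_i}\leqslant\frac{u_i\wedge1}A.$$
By \eqref{Shift}, replacing $T_i$ by $T_i\wedge z$ in either argument of $g$ changes the expectation by at most $2\lambda v_i/A=\delta v_i$. Likewise, replacing $T_j$ by $T_j\vee z$ changes it by at most $\delta v_j$. Now (i) follows from the monotonicity of $g$.

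(ii) For $u,u'\geqslant0$, not both zero, averaging the two lower bounds on $l$ gives
\begin{equation}\label{Across}
l\left(z-\tfrac u2,z+\tfrac{u'}2\right)\geqslant\frac d2+\frac b2\left(\frac{u+u'}2\wedge1\right)\geqslant6\delta\left(2d+(u\wedge1)+(u'\wedge1)\right).
\end{equation}
With probability at least $1-8/A^2\geqslant1/2$, we have both $T_i\leqslant z-u_i/2$ and $T_j\geqslant z+u_j/2$. The variable $g(T_i\wedge z,T_j\vee z)$ is nonnegative, so its mean is at least $3\delta(v_i+v_j)$. Undoing the two replacements costs at most $\delta(v_i+v_j)$.

(iii) The first claim follows from \eqref{Shift}, because $\E_T|T_k-z|\leqslant r_k+h_k\leqslant2h_k$. By antisymmetry, it gives $w_{ik}\geqslant\E_Tg(T_i,z)-4\lambda(d+h_k)$. The argument for (ii), with $u'=0$ in \eqref{Across}, shows that $\E_Tg(T_i,z)\geqslant0$.
\end{proof}

We have no bound on $w_{ik}$ for an undecided unit $k$ with an arbitrary posterior. We avoid needing one by leaving $k$ in its position. The set $B$ of units that move from before $k$ to after it then has the same size as the set $B'$ of units that move the other way. With $\gamma_k=\E_Tg(z,T_k)$, the saving on pairs containing $k$ is therefore
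\begin{equation}\label{Cancel}
\sum_{i\in B}w_{ik}-\sum_{j\in B'}w_{jk}=\sum_{i\in B}(w_{ik}-\gamma_k)+\sum_{j\in B'}(\gamma_k-w_{jk}).
\end{equation}
In our rearrangements, Lemma~\ref{Pairwise} with $y=T_k$ will bound each term on the right from below, whatever the distribution of $T_k$.

For the rest of this subsection, $\hat\rho$ minimises $\Lambda$. Let $n=n(z)$ be the number of undecided units. Cut the list $\hat\rho$ into a \emph{front} and a \emph{back}, so that the number of low units in the front equals the number of high units in the back. Such a cut exists, since the difference of these numbers starts nonpositive, ends nonnegative, and increases in steps of at most one as the cut moves along the list. Let $m=m(z)$ be the common number. We call these $2m$ units \emph{strays}. Whenever a low unit precedes a high unit, at least one of the two is a stray.

\begin{lemma}\label{Strays}
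At every level, $m\leqslant n/2$.
\end{lemma}

\begin{proof}
Let $\Lo$, $\Hi$ and $\Un$ count the low, high and undecided units in a range of positions. We choose a window in the manner of Riesz's rising sun lemma. Let $t_-$ be the largest minimiser of $2\Lo[1,t]-\Un[1,t]$ over $0\leqslant t\leqslant p$. Let $t_+$ be the smallest minimiser of $2\Hi[t,p]-\Un[t,p]$ over $1\leqslant t\leqslant p+1$. Both minima are at most zero, so
\begin{equation}\label{Ends}
\Lo[1,t_-]\leqslant n/2,\qquad\Hi[t_+,p]\leqslant n/2.
\end{equation}
The choice of extreme minimisers gives
\begin{equation}\label{Window}
\Un(t_-,t]<2\Lo(t_-,t]\quad\text{for }t>t_-,\qquad\Un[t,t_+)<2\Hi[t,t_+)\quad\text{for }t<t_+.
\end{equation}

Suppose that the window $W=\{t:t_-<t<t_+\}$ is not empty. By \eqref{Window}, its first position holds a low unit. Leave the undecided units, and all units outside $W$, in their positions. Refill the other positions of $W$ with its high units followed by its low units, keeping the order within each type. Low units can only move later, and high units can only move earlier.

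For a high or low unit $i$ in $W$, let $q_i$ be the number of units of the opposite type that it passes, and $c_i$ the number of undecided units that it passes. A low unit in position $t$ has $q_i=\Hi[t,t_+)$ and $c_i\leqslant\Un[t,t_+)$. A high unit in position $t$ has $q_i=\Lo(t_-,t]$ and $c_i\leqslant\Un(t_-,t]$. In both cases $c_i<2q_i$.

By Lemma~\ref{Pairwise}(ii), the reversed low--high pairs save at least $2\delta\sum q_iv_i$. By \eqref{Cancel} and Lemma~\ref{Pairwise}(i), the pairs containing an undecided unit save at least $-\delta\sum c_iv_i$. No other pair is reversed. The total saving is positive, which contradicts the optimality of $\hat\rho$.

Thus $t_+\leqslant t_-+1$. It follows that either the front is contained in $[1,t_-]$ or the back is contained in $[t_+,p]$. The result follows from \eqref{Ends}.
\end{proof}

We also need to know how many pairs the strays can spoil. Let $\I(z)$ be the set of pairs $(i,j)$ with $i$ low, $j$ high and $\hat\rho(i)<\hat\rho(j)$. Let $\bar h=\bar h(z)$ be the average of $h_k\wedge1$ over the undecided units, with $\bar h=0$ if there are none. Let $N=N(z)$ be the number of high or low units with $|\theta_i-z|<\bar h$.

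\begin{lemma}\label{Crossings}
At every level, $|\I(z)|\leqslant(2A+1)mn+nN$.
\end{lemma}

\begin{proof}
Call an undecided unit $k$ \emph{narrow} if $h_k\leqslant1$, and \emph{wide} otherwise. Leave the back of the list and all wide units in place. Refill the other positions of the front with its high and narrow units, in their existing order, followed by its $m$ low units, in their existing order. Three kinds of pair are reversed.
\begin{itemize}
\item Every pair of $\I(z)$ within the front is reversed, and saves at least $2\delta(v_i+v_j)$.
\item A narrow unit $k$ in the front is reversed with at most $m$ low units. By Lemma~\ref{Pairwise}(iii), these pairs save at least $-4\lambda m(d+h_k)$ in total.
\item A wide unit in the front is passed by at most $m$ low units moving later, and by equally many high or narrow units moving earlier. By Lemma~\ref{Pairwise}(i) and (iii), each term on the right of \eqref{Cancel} is at least $-4\lambda(d+1)$. These pairs save at least $-8\lambda m(d+1)$ in total.
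\end{itemize}
The total saving cannot be positive. The same argument applies to the back, after negating the values and the $T_i$, reversing the list, and replacing $l(x,y)$ by $l(-y,-x)$. Let $\I'$ be the set of pairs in $\I(z)$ that lie on one side of the cut. Adding the two inequalities gives
$$\sum_{(i,j)\in\I'}(v_i+v_j)\leqslant\frac{4\lambda m}\delta\sum_{k\text{ undecided}}\left(d+(h_k\wedge1)\right)=2Amn(d+\bar h).$$
If $d+\bar h=0$, then $\I'$ is empty. Otherwise, a pair with $\theta_j-\theta_i\geqslant\bar h$ has $v_i+v_j\geqslant d+\bar h$, so $\I'$ contains at most $2Amn$ such pairs. A pair with $\theta_j-\theta_i<\bar h$ consists of a stray and a unit counted by $N$, so there are at most $2mN\leqslant nN$ of these. Finally, $\I(z)\setminus\I'$ has $m^2\leqslant mn$ elements.
\end{proof}

For any ranking $\rho$, define the set of misranked pairs and their total gap by
$$\M(\rho)=\{(i,j):\theta_i<\theta_j,\ \rho(i)<\rho(j)\},\qquad G(\rho)=\sum_{(i,j)\in\M(\rho)}(\theta_j-\theta_i).$$
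Let $\tau$ be the true ranking. Diaconis and Graham (1977) proved that
\begin{equation}\label{DG}
|\M(\rho)|\leqslant\sum_i|\rho(i)-\tau(i)|\leqslant2|\M(\rho)|.
\end{equation}
Call a pair \emph{close} if $|\theta_i-\theta_j|\leqslant2(h_i+h_j)$.

\begin{proposition}\label{Key}
Every minimiser $\hat\rho$ of $\Lambda$ satisfies
\begin{enumerate}[(i)]
\item $|\M(\hat\rho)|\leqslant12\,\#\{i<j:J_i\cap J_j\neq\emptyset\}$;
\item $\displaystyle G(\hat\rho)\leqslant\sum_{i<j\text{ close}}|\theta_i-\theta_j|+2\int\left((2A+1)m(z)n(z)+n(z)N(z)\right)dz$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $1\leqslant t<p$, let $\Delta_t$ be the number of units wrongly included in the first $t$ positions. This is also the number wrongly excluded, and $\sum_i|\hat\rho(i)-\tau(i)|=2\sum_t\Delta_t$.

Let $\tau(i)=t$ and $\tau(i')=t+1$, and take any level $z\in[\theta_{i'},\theta_i]$. No wrongly included unit is high, and no wrongly excluded unit is low. All of the former precede all of the latter. Hence one of the two groups consists entirely of undecided units and strays of a single type. By Lemma~\ref{Strays},
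$$\Delta_t\leqslant n(z)+m(z)\leqslant\tfrac32n(z).$$

Let $e_i$ be the number of other intervals that meet $J_i$. If $e_i\geqslant1$, take $z=\theta_i$, so that $n(z)\leqslant1+e_i\leqslant2e_i$. If $e_i=0$, take $z$ just below $J_i$, so that $n(z)=0$. In both cases $\Delta_t\leqslant3e_i$. By \eqref{DG}, $|\M(\hat\rho)|\leqslant6\sum_ie_i$, as required.

(ii) A misranked pair $(i,j)$ that is not close belongs to $\I(z)$ for all $z\in(\theta_i+h_i,\theta_j-h_j)$. This interval has length at least $(\theta_j-\theta_i)/2$. Such pairs therefore contribute at most $2\int|\I(z)|\,dz$ to $G$, and Lemma~\ref{Crossings} applies.
\end{proof}

\section{Main Theorem}\label{Main}

\subsection{Consistency Framework}

We judge rankings by a regular loss $L_p$, with scale $s(p)$, generator $l_0$ and jump $d_0$. It need not be related to $R_p$. Write $L_p(\rho)$ for its value at $(\Theta_{\rho^{-1}(1)},\ldots,\Theta_{\rho^{-1}(p)})$. Following Kenney (2019), we call a method \emph{consistent} if $\E L_p(\hat\rho)\to0$ as $p\to\infty$. The scales $1$, $p^{-1}$ and $p^{-2}$ give total, per-unit and per-pair loss. Put
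$$\mu_1=\E(\sigma_1\wedge1),\qquad\mu_2=\E(\sigma_1^2\wedge1),\qquad\kappa=\begin{cases}1&\text{if }\int d_0f>0,\\2&\text{if }\int d_0f=0.\end{cases}$$
The two values of $\kappa$ are the cases ``jump'' and ``no jump'' of the introduction. By \eqref{Jump}, almost surely,
\begin{equation}\label{Reduce}
L_p(\rho)\leqslant Cs(p)\left(\one\{\kappa=1\}\,|\M(\rho)|+G(\rho)\right).
\end{equation}

A lower bound needs a further condition, since an estimate with positive variance could still determine $\theta$ exactly. The following is used only for lower bounds.

\begin{assumption}\label{Overlap}
There is $\eta\in(0,1)$ such that the total variation distance between $P_{\theta,\sigma}$ and $P_{\theta',\sigma}$ is at most $1-\eta$ whenever $|\theta-\theta'|\leqslant\eta\sigma$.
\end{assumption}

By continuity of translation in $L^1$, this holds whenever $(X-\theta)/\sigma$ has a fixed density.

\begin{lemma}\label{Lower}
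Under Assumptions~\ref{Problem} and~\ref{Overlap}, every ranking $\rho$ based on the data satisfies $\E L_p(\rho)\geqslant cs(p)p^2\mu_\kappa$.
\end{lemma}

\begin{proof}
We use Le Cam's two-point argument on each pair, say units 1 and 2. Condition on $\sigma_1$ and on the values and data of all other units, and write $z=\Theta_2$. Let $0<u\leqslant t=a(\sigma_1\wedge1)$, where $a\leqslant\eta/2$ is a constant. The probabilities of misranking the pair under $\Theta_1=z-u$ and under $\Theta_1=z+u$ sum to at least $\eta$. Either mistake costs at least $c(d_0(z)+u)$. So the expected value of $l_0$ on this pair is at least
\begin{equation}\label{TwoPoint}
c\eta\,\E\int_0^t\!\int\left(d_0(z)+u\right)f(z)\min\{f(z-u),f(z+u)\}\,dz\,du.
\end{equation}
As $u\to0$, the minimum converges to $f$ in $L^1$, and both $f$ and $d_0f$ are bounded. For $a$ small enough, the inner integral is therefore at least $\frac12\int d_0f^2+\frac u2\int f^2$. Thus \eqref{TwoPoint} is at least a constant times $\mu_\kappa$, and we sum over pairs.
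\end{proof}

\subsection{Main Theorem}

We bound the two terms in \eqref{Reduce}, first for additive methods and then for regular ones.

\begin{lemma}\label{Additive}
Under Assumptions~\ref{Problem} and~\ref{Posterior}, a Bayesian ranking for an additive loss satisfies
$$\E|\M(\hat\rho)|\leqslant Cp^2\mu_1,\qquad\E G(\hat\rho)\leqslant Cp^2\mu_2.$$
\end{lemma}

\begin{proof}
We may decrease $\sigma_0$ so that $\sigma_0\leqslant1$. We apply Proposition~\ref{Key} with $\theta_i=\Theta_i$. The pairs $(\Theta_i,h_i)$ are i.i.d. Up to a null set, $\{h_i=\infty\}=\{\sigma_i>\sigma_0\}$, and this event is independent of all the values. Let $q$ be its probability. Considering $r_i\leqslant1$ and $r_i>1$ separately shows that $h_i\wedge1\leqslant Ar_i$ and $h_i(h_i\wedge1)\leqslant A^2r_i^2$. Hence
\begin{equation}\label{Moments}
q\leqslant C\mu_2,\qquad\E(h_1\wedge1)\leqslant C\mu_1,\qquad\E\left(h_1(h_1\wedge1);\,h_1<\infty\right)\leqslant C\mu_2.
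\end{equation}
Since $f$ is bounded,
\begin{equation}\label{Near}
P\left(|\Theta_1-\Theta_2|\leqslant4h_1\mid\Theta_1,h_1\right)\leqslant C(h_1\wedge1).
\end{equation}
A pair with overlapping intervals is close, and a close pair has gap at most $4\max(h_i,h_j)$. So the bound on $\E|\M(\hat\rho)|$ follows from Proposition~\ref{Key}(i), \eqref{Near} and \eqref{Moments}. It remains to bound the three terms in Proposition~\ref{Key}(ii).

\emph{Close pairs.} By \eqref{Near} and \eqref{Moments}, their expected contribution is at most
$$Cp^2\left(\E\left(h_1(h_1\wedge1);\,h_1<\infty\right)+q\,\E|\Theta_1-\Theta_2|\right)\leqslant Cp^2\mu_2.$$

\emph{The term $mn$.} Write $n(z)=n_0(z)+n_\infty$, where $n_\infty$ counts the units with $h_i=\infty$. Let $H(z)$ count the units for which $z$ lies between $0$ and $\Theta_i$. Then $m(z)\leqslant H(z)$, since $m$ is at most the number of high units and at most the number of low units. If $n_0\leqslant n_\infty$, this gives $mn\leqslant2n_\infty H$. If $n_0>n_\infty$, then $n<2n_0$, so Lemma~\ref{Strays} gives $m\leqslant n_0-1$, and $mn\leqslant2n_0(n_0-1)$. Therefore
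$$\int mn\,dz\leqslant2n_\infty\sum_i|\Theta_i|+2\sum_{i\neq j:\ h_i,h_j<\infty}\operatorname{length}(J_i\cap J_j).$$
The first term has mean $2p^2q\,\E|\Theta_1|$. When $h_i\geqslant h_j$, the length is at most $2h_i\one\{|\Theta_i-\Theta_j|\leqslant2h_i\}$. By \eqref{Near} and \eqref{Moments}, both terms have mean at most $Cp^2\mu_2$.

\emph{The term $nN$.} Let
$$f^*(z)=\sup_{0<t\leqslant1}\frac{P(|\Theta_1-z|<t)}{2t}\leqslant\|f\|_\infty.$$
This function is integrable. To see this, put $F_k=P(k-1\leqslant\Theta_1\leqslant k+2)$ for integers $k$. The Hardy--Littlewood maximal operator is bounded on $L^2$, so
$$\int_k^{k+1}f^*\leqslant C\left\|f\one_{[k-1,k+2]}\right\|_2\leqslant CF_k^{1/2}.$$
Finite variance gives $\sum(1+k^2)F_k<\infty$, and so $\sum F_k^{1/2}<\infty$ by the Cauchy--Schwarz inequality.

Let $n^{(j)}$ and $\bar h^{(j)}$ be computed with unit $j$ left out. They are independent of $\Theta_j$, and they equal $n$ and $\bar h$ when $j$ is high or low. Thus
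$$\E(nN)\leqslant\sum_j\E\left(n^{(j)}\one\{|\Theta_j-z|<\bar h^{(j)}\}\right)\leqslant2f^*(z)\sum_j\E\left(n^{(j)}\bar h^{(j)}\right)\leqslant2p^2f^*(z)\,\E\left(h_1\wedge1;\,z\in J_1\right).$$
The integral of this over $z$ is at most
\[2p^2\left(2\|f\|_\infty\E\left(h_1(h_1\wedge1);\,h_1<\infty\right)+q\int f^*\right)\leqslant Cp^2\mu_2.\qedhere\]
\end{proof}

For regular losses we follow Kenney's strategy of comparison with a reference ranking, taking the true ranking as the reference.

\begin{lemma}\label{Regular}
Under Assumptions~\ref{Problem} and~\ref{Posterior}, a Bayesian ranking for a regular loss with generator $l$ satisfies
$$\E\left(|\M(\hat\rho)|+G(\hat\rho)\right)\leqslant Cp^2\left((\E\sigma_1)^{1/2}+p\,P(\sigma_1>\sigma_0)\right).$$
The last term can be omitted if $l$ is bounded. If $l=\one\{x<y\}$, then also $\E|\M(\hat\rho)|\leqslant Cp^2\mu_1$.
\end{lemma}

\begin{proof}
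Write $\mu=\E\sigma_1$. Any ranking has $|\M|+G\leqslant\sum_{i<j}(1+|\Theta_i-\Theta_j|)$. This sum has mean at most $Cp^2$, so we may assume $\mu\leqslant1$. Let $\Omega$ be the whole sample space if $l$ is bounded, and the event that all $\sigma_i\leqslant\sigma_0$ otherwise. By independence, the complement of $\Omega$ contributes at most $Cp^3P(\sigma_1>\sigma_0)$.

Regularity gives $\Lambda(\hat\rho)\leqslant C\Lambda(\rho)$ for every permutation $\rho$, and in particular for $\tau$. If $x=\Theta_i-\Theta_j>0$, then $T_i<T_j$ requires one of these two variables to be more than $x/2$ from its true value. Hence
$$\E_Tl(T_i,T_j)\leqslant\sum_{k\in\{i,j\}}\left(D\min\left(1,4r_k^2/x^2\right)+\lambda r_k\right).$$
Integrating the $k$th term over the value of the other unit gives at most $Cr_k$. If $l$ is bounded, we use the bound $\sup l$ instead for pairs in which a standard error exceeds $\sigma_0$. Since $P(\sigma_1>\sigma_0)\leqslant C\mu$, we obtain $\E(\Lambda(\hat\rho);\Omega)\leqslant Cp^2\mu$ in both cases.

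By \eqref{Near}, the expected number of close pairs is at most $Cp^2\mu$. For a misranked pair $(i,j)$ that is not close, Lemma~\ref{Pairwise}(ii) at the midpoint $z$ gives
\begin{equation}\label{Far}
\E_Tl(T_i,T_j)\geqslant w_{ij}\geqslant2\delta\left(d(z)+((\Theta_j-\Theta_i)\wedge1)\right).
\end{equation}
It follows that
$$\E\Big(\sum_{(i,j)\in\M(\hat\rho)}((\Theta_j-\Theta_i)\wedge1);\ \Omega\Big)\leqslant Cp^2\mu.$$
For $x>0$ and $0<t\leqslant1$, checking the cases $x\leqslant t$, $t<x\leqslant1$ and $x>1$ shows that
$$1+x\leqslant2\cdot\one\{x\leqslant t\}+tx^2+2(x\wedge1)/t.$$
We apply this to the gaps of the misranked pairs, and extend the sums of the first two terms to all pairs. As $f$ is bounded and has finite variance, we get $\E(|\M|+G;\Omega)\leqslant Cp^2(t+\mu/t)$. Optimising over $t$ proves the first two claims.

If $l=\one\{x<y\}$, we may take $\sigma_0\leqslant1$, and the bounds on $\E\Lambda(\hat\rho)$ and on the close pairs then hold with $\mu_1$ in place of $\mu$. Since $d\equiv1$, \eqref{Far} gives the last claim.
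\end{proof}

We can now state the main result.

\begin{theorem}\label{MainTheorem}
Suppose that Assumptions~\ref{Problem} and~\ref{Posterior} hold. Let $L_p$ be a regular loss with scale $s(p)$, and let $\hat\rho$ be a Bayesian ranking for a loss $R_p$.
\begin{enumerate}[(i)]
\item If $R_p$ is additive, then for all $p\geqslant2$,
$$\E L_p(\hat\rho)\leqslant Cs(p)p^2\,\E(\sigma_1^\kappa\wedge1).$$
\item If $R_p$ is additive and Assumption~\ref{Overlap} holds, then $\E L_p(\hat\rho)\leqslant C\,\E L_p(\rho)$ for every ranking method $\rho$, including those that know $f$ and $L_p$. The following are equivalent:
\begin{itemize}
\item $\hat\rho$ is consistent;
\item some ranking method is consistent;
\item $s(p)p^2\,\E(\sigma_1^\kappa\wedge1)\to0$.
\end{itemize}
\item Let $R_p$ be regular. Suppose that $\sigma_1\leqslant\sigma_0$ almost surely, or that $R_p$ has a bounded generator, or that $s(p)\geqslant1/p$. Then $\hat\rho$ is consistent whenever
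$$s(p)p^2(\E\sigma_1)^{1/2}\to0.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{Reduce} and Lemma~\ref{Additive}, since $\mu_2\leqslant\mu_1$. Part (ii) then follows from Lemma~\ref{Lower}. For (iii), we use \eqref{Reduce} and Lemma~\ref{Regular}. In the first two cases the last term in that lemma is absent. In the third, $p(\E\sigma_1)^{1/2}\to0$, so $pP(\sigma_1>\sigma_0)\leqslant p\,\E\sigma_1/\sigma_0\leqslant(\E\sigma_1)^{1/2}$ for large $p$.
\end{proof}

The first alternative in (iii) is the setting of Kenney's proof, which applies his posterior bound for small $\sigma$ to every unit. It is no restriction when Lemma~\ref{Priors} gives $\sigma_0=\infty$.

The loss $\sum_i|\rho(i)-\tau(i)|$, which Kenney associates with $r$-values, is not additive. By \eqref{DG}, however, it is regular with generator $\one\{x<y\}$. The last part of Lemma~\ref{Regular} therefore shows that its Bayesian ranking also attains the optimal order $p^2\mu_1$ for the expected number of misranked pairs.

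\section{Examples}\label{Examples}

\subsection{A Regular Loss that is not Additive}

The exponent $1/2$ in Theorem~\ref{MainTheorem}(iii) cannot be improved, even for normal errors and a correct prior. We start from an additive loss that jumps at positive ties but not at negative ones. Many pairs of negative values can then be misranked at a cost comparable to the unavoidable loss on positive values. Changing the loss by a bounded factor makes it optimal to misrank this many pairs.

\begin{theorem}\label{Sharp}
Let $f=\pi$ be standard normal, and let the errors be normal with $0<\sigma_i\leqslant1$. Suppose that $\mu=\E\sigma_1$ satisfies $\mu\to0$, $p^2\mu\to\infty$, and $\E\sigma_1^2\leqslant p\mu^2$ for large $p$. Then there is a regular loss $R_p$ for which every Bayesian ranking satisfies $\E|\M(\hat\rho)|\geqslant cp^2\mu^{1/2}$ for large $p$.
\end{theorem}

\begin{proof}
Let $\phi(y)=(y\vee0)\wedge1$. The function $l(x,y)=(y-x+\phi(y))\one\{x<y\}$ is restrained. Let $S$ be the additive loss it generates, with scale 1. Put $\alpha=p^2\mu$ and $t=\mu^{1/2}$, and define
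$$R_p=S+\Gamma\,(S\wedge\alpha)\,\one\{|\M|<c_0p^2t\},$$
where the constants $\Gamma$ and $c_0$ are chosen below. Both $S$ and $|\M|$ are functions of the ordered list of values, and $S\leqslant R_p\leqslant(1+\Gamma)S$. So $R_p$ is regular.

\emph{A cheap ranking with many mistakes.} Let $\varepsilon_i$ be independent and uniform on $\{0,1\}$. Let $\rho'$ sort the units by $X_i'=X_i-t\varepsilon_i\one\{X_i\leqslant0\}$, and put $e_i=|X_i'-\Theta_i|$. If $i$ and $j$ are misranked and $e_i\geqslant e_j$, then $|\Theta_i-\Theta_j|\leqslant2e_i$, and the pair costs at most $4e_i+\phi(\Theta_i)$. We have $\E e_i^2\leqslant4\mu$. We also have $\phi(\Theta_i)e_i\leqslant2|X_i-\Theta_i|$, because $\phi(\Theta_i)\leqslant|X_i-\Theta_i|$ when $X_i\leqslant0$. Integrating over $\Theta_j$ gives
$$\E S(\rho')\leqslant Cp^2\,\E\left(e_1^2+\phi(\Theta_1)e_1\right)\leqslant C_1\alpha.$$

Units 1 and 2 are misranked if $\varepsilon_1=0$, $\varepsilon_2=1$, $\Theta_2\in[-2,-1]$, $0<\Theta_2-\Theta_1<t/2$, and both measurement errors are at most $t/4$ in size. Since $P(|X_i-\Theta_i|>t/4)\leqslant4t\to0$, the probability $\beta$ of misranking a given pair is at least $ct$ for large $p$. The proportion of misranked pairs is a $U$-statistic with an indicator kernel, so its variance is at most $2\beta/p$ (Hoeffding, 1948). As $p\beta\to\infty$, Chebyshev's inequality lets us fix $c_0>0$ with $P(|\M(\rho')|<c_0p^2t)\to0$.

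\emph{Every ranking has loss of order $\alpha$.} Given the data, draw $\Theta_i'$ from the posterior, independently of $\Theta_i$ and across units. Let $Z$ count the pairs that are ordered differently by $\Theta$ and $\Theta'$, and whose four values are all at least 1. On each such pair, any ranking pays at least 1 under $\Theta$ or under $\Theta'$. The two vectors have the same joint distribution with the data, so every method $\rho$ satisfies
$$2\,\E(S(\rho)\wedge\alpha)\geqslant\E(Z\wedge\alpha).$$

Put $U_i=(\Theta_i+\Theta_i')/2$ and $V_i=(\Theta_i-\Theta_i')/2$. Given $\sigma_i$, these are independent centred normal variables, with
$$\operatorname{Var}V_i=\frac{\sigma_i^2}{2(1+\sigma_i^2)}\in\left[\frac{\sigma_i^2}4,\frac{\sigma_i^2}2\right],\qquad\operatorname{Var}U_i=1-\operatorname{Var}V_i\in\left[\tfrac34,1\right].$$
A pair is ordered differently exactly when $|U_i-U_j|<|V_i-V_j|$. It is counted by $Z$ if $V_i\in[-1,0]$, $V_j\in[\sigma_j/2,\sigma_j]$, $U_j\in[3,4]$ and $|U_i-U_j|<\sigma_j/2$. This event has probability at least $c\mu$, so $\E Z\geqslant c\alpha$. On the other hand, given $(U_i,V_i)$, the pair is counted with probability at most $C(|V_i|+\mu)$. Separating identical, overlapping and disjoint pairs gives
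$$\E Z^2\leqslant C\left(p^2\mu+p^3\E\sigma_1^2+p^4\mu^2\right)\leqslant C\alpha^2.$$
By the Paley--Zygmund inequality, there is $c_1>0$ such that $\E(S(\rho)\wedge\alpha)\geqslant c_1\alpha$ for every method $\rho$.

\emph{Comparison.} Since the prior is correct, $\hat\rho$ minimises $\E R_p$ over all methods, including randomised ones. Therefore
$$\Gamma\alpha\left(c_1-P(|\M(\hat\rho)|\geqslant c_0p^2t)\right)\leqslant\E R_p(\hat\rho)\leqslant\E R_p(\rho')\leqslant C_1\alpha+\Gamma\alpha\cdot o(1).$$
With $\Gamma=2C_1/c_1$, we get $P(|\M(\hat\rho)|\geqslant c_0p^2t)\geqslant c_1/2-o(1)$.
\end{proof}

For equal standard errors $\sigma\to0$ and per-unit Kendall loss, this method is inconsistent whenever $p^2\sigma\to\infty$. By Theorem~\ref{MainTheorem}, every regular method is consistent if $p^2\sigma\to0$, and every additive method is consistent if $p\sigma\to0$.

The example also settles a point of notation. We have read the condition in the statement of Kenney's theorem as involving $(\E\sigma)^{1/3}$, but his proof ends with the smaller quantity $\E(\sigma^{1/3})$. For additive methods, Theorem~\ref{MainTheorem}(i) improves on both versions. For general regular methods, the second version is false. To see this, let $\sigma_i$ equal a fixed constant in $(0,1]$ with probability $p^{-1/2}$, and $p^{-3/2}$ otherwise. For Kendall loss with $s(p)=p^{-7/4}$, we have $s(p)p^2\E(\sigma_1^{1/3})\to0$, while Theorem~\ref{Sharp} bounds the risk away from zero.

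\subsection{An Unbounded Density}\label{Unbounded}

Let $f(z)$ be proportional to $|z|^{-\gamma}$ on $[-1,1]$, where $1/2<\gamma<1$. Take normal errors with a common standard error $\sigma\leqslant1$. The bound \eqref{TwoPoint} did not use boundedness of $f$. Applying it to the Kendall loss, and restricting to $0<z<t$, shows that every method has
$$\E|\M(\rho)|\geqslant cp^2\sigma^{2-2\gamma}.$$
Since $\gamma$ can be arbitrarily close to 1, no positive power of $\sigma$ gives a sufficient condition for all continuous distributions with finite variance.

\section{Conclusions}

For additive ranking methods, misspecifying the prior and the loss costs at most a constant factor in risk, under Assumptions~\ref{Problem}, \ref{Posterior} and~\ref{Overlap}. Such a method is consistent exactly when consistency is possible. The standard errors enter only through $\E(\sigma\wedge1)$ or $\E(\sigma^2\wedge1)$, so they may be very unequal, and poorly measured units may have any posteriors with finite means. Equivalence to an additive loss gives a strictly weaker guarantee, for which the best exponent of $\E\sigma$ is $1/2$.

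Two questions remain. We have not determined when the constant factor tends to one. Also, Theorem~\ref{Sharp} requires $p^2\E\sigma\to\infty$. It fixes the best exponent for regular methods over all scales, but it leaves room for a weaker condition for non-additive methods under total loss.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. \emph{Ann. Math. Statist.} 25, 16--39.

Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Coey, D. and Hung, K. (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.

Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. \emph{J. R. Statist. Soc. B} 39, 262--268.

Gu, J. and Koenker, R. (2023). Invidious comparisons: ranking and selection as compound decisions. \emph{Econometrica} 91, 1--41.

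Hall, P. and Miller, H. (2010). Modeling the variability of rankings. \emph{Ann. Statist.} 38, 2652--2677.

Henderson, N. C. and Newton, M. A. (2016). Making the cut: improved ranking and selection for large-scale inference. \emph{J. R. Statist. Soc. B} 78, 781--804.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Kenney, T. (2019). Consistency of ranking estimators. arXiv:1909.00747.

Kline, P., Rose, E. K. and Walters, C. R. (2023). A discrimination report card. arXiv:2306.13005.

Laird, N. M. and Louis, T. A. (1989). Empirical Bayes ranking methods. \emph{J. Educ. Statist.} 14, 29--46.

Rising, J. (2021). Uncertainty in ranking. arXiv:2107.03459.

Stein, D. and Andres, B. (2024). Partial optimality in the linear ordering problem. \emph{International Conference on Machine Learning}.

Truchon, M. (1998). An extension of the Condorcet criterion and Kemeny orders. Working paper, Universit\'e Laval.

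\endgroup

\end{document}
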